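\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\msf}{\mathsf}
\newcommand{\eqDef}{\triangleq}

\title{\textbf{A Short Proof of Finite-Sample Coverage\\ under Distributed Differential Privacy}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized experiments can be analyzed from noisy, securely aggregated sums, without exposing any participant's outcome. Chen, Cormode, Bharadwaj, Romov and \"Ozg\"ur showed that such sums yield finite-sample confidence intervals for the average treatment effect, in which differential privacy costs only an additive $O(1/n)$. Their proof starts from the empirical Bernstein inequality of Maurer and Pontil and transfers it to the private statistics. We give a direct proof of about one page, whose only outside ingredient is Hoeffding's lemma for a single bit. After rescaling, the linear part of the error in the private variance obeys the same tail bound as the error in the private mean. The unknown confidence radius therefore satisfies a quadratic inequality, and solving it gives the theorem. The argument also covers the sample average treatment effect. Separately, we recover the explicit constants of the original bound, except for one, which we show must be doubled.
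\end{abstract}

\section{Introduction}

A randomized experiment is useful only if its estimate comes with a reliable measure of uncertainty. When outcomes are sensitive, the analyst may have to produce both without seeing the data. Under distributed differential privacy (DP), each participant randomizes a message, and secure aggregation reveals only the sum of the messages. A confidence interval (CI) must then account for three errors: sampling error, noise in the mean, and error in the estimated variance.

\citet{chen2023} introduced a framework for this task in which each of $n$ users reports an outcome and its square through the Poisson-binomial mechanism (PBM). Their main coverage result (Theorem~4.3 there) states that the population average treatment effect lies in
\begin{equation}\label{eq:ci}
\hat\Delta\pm\Big(\sqrt{2\hat\sigma^2\log(2.01/\delta)}+\gamma\Big)
\end{equation}
with probability at least $1-\delta$. Here $\hat\Delta$ is the private difference in means, $\hat\sigma^2$ is a private estimate of its sampling variance, and $\gamma=O(1/n)$ for fixed privacy budgets. Their Theorem~4.5 makes the same claim for the sample average treatment effect.\footnote{Their other two theorems on the framework reduce at once to standard facts. Theorem~3.2 is composition for R\'enyi DP. In the asymptotic Theorem~3.5, the printed calibration term $\sigma_{\msf{pr}}^2$ is $n$ times the bound on the variance of the noise. By Chebyshev's inequality the noise exceeds $z\sigma_{\msf{pr}}$ with probability at most $1/(nz^2)$, which leaves the classical non-private statement.}

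In this work we prove these guarantees by elementary means. We contribute the following:
\begin{itemize}
\item We derive \eqref{eq:ci} from one Chernoff computation and one quadratic inequality (Section~\ref{sec:main}). No empirical Bernstein inequality is used, and the non-private sample variance never appears.
\item We show that the explicit formula for $\gamma$ in the appendix of \citet{chen2023} fails as printed, that it holds once a single term is doubled, and that no smaller factor suffices (Section~\ref{sec:constants}).
\item We extend the argument to the sample average treatment effect, with the stated leading constant (Section~\ref{sec:sate}).
\end{itemize}

\subsection{Related Works}

\noindent\textbf{Private confidence intervals.}
Finite-sample private CIs were given by \citet{karwa2017} for Gaussian data with a trusted curator, and by \citet{waudby2023} for bounded data under local DP. PBM and its privacy analysis are due to \citet{chen2022}. The only earlier proof of \eqref{eq:ci} that we know is that of \citet{chen2023}, which has two layers. The first pairs test users with control users and applies Theorem~11 of \citet{maurer2009}. That theorem rests on Bennett's inequality, on an entropy-method concentration theorem for self-bounding functions, and on a fourth-moment inequality showing that the sample variance is self-bounding. The second layer compares the private means, variances and standard deviations with their non-private counterparts. Our argument replaces both layers.

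\smallskip
\noindent\textbf{Empirical Bernstein bounds.}
The closest argument to ours is that of \citet{audibert2009}, for one sample without privacy. From it we take the plan of centering the squares at the true mean, applying Bernstein's inequality to them, and solving a quadratic inequality. Substituting their result for that of Maurer and Pontil would still leave the second layer above. What we add is that the plan can be carried out on the private statistics themselves, with one radius for the sampling error, the noise in the mean, and the effect of both on the variance estimate.

\smallskip
\noindent\textbf{Completely randomized experiments.}
Non-private finite-sample CIs for the sample average treatment effect were recently studied by \citet{sandoval2026} and \citet{freidling2026}. The latter combines an inequality of \citet{barber2024} for exchangeable variables with a self-bounding property of Neyman's variance estimator. We need only a coupling of balanced signs with independent signs, due to \citet{tolstikhin2015} and in the spirit of \citet{hajek1960}. For sharper bounds on such weighted sums, see \citet{barber2024} and \citet{lee2026}.

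\section{Problem Setup and Preliminaries}

We work in the setting of Theorems~4.3 and~4.5 of \citet{chen2023}. A uniformly random partition splits $n=2k\ge4$ users into a test group $S_t$ and a control group $S_c$, each of size $k$. Throughout, $g$ ranges over $\{t,c\}$. User $i$ has potential outcomes $y_i(t),y_i(c)\in[-R,R]$, and observes $X_i\eqDef y_i(g)$ if $i\in S_g$. There are two models:
\begin{itemize}
\item For the \emph{population} average treatment effect (PATE), the $X_i$ are independent given the partition, with $X_i\sim P_g$ for $i\in S_g$. In this model we condition on the partition.
\item For the \emph{sample} average treatment effect (SATE), the potential outcomes are fixed, and $P_g$ denotes the empirical distribution of $y_1(g),\dots,y_n(g)$.
\end{itemize}
In both, $\mu_g$ and $\sigma_g^2\le R^2$ are the mean and variance of $P_g$, and the target is $\Delta\eqDef\mu_t-\mu_c$.

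\subsection{Private estimators and their noise}

\noindent\textbf{The estimators.}
Fix $m_1,m_2\in\mathbb N$ and $\theta_1,\theta_2\in(0,\frac14]$. Given the data (the partition and the outcomes), the users independently draw
\[
Z_i\sim\msf{Binom}\Big(m_1,\tfrac12+\theta_1\tfrac{X_i}{R}\Big),\qquad
Z_i'\sim\msf{Binom}\Big(m_2,\tfrac12+\theta_2\big(\tfrac{2X_i^2}{R^2}-1\big)\Big).
\]
From the group sums, the server decodes the first two moments:
\[
\hat\mu_g\eqDef\frac{R}{km_1\theta_1}\sum_{i\in S_g}\Big(Z_i-\frac{m_1}2\Big),\qquad
\hat q_g\eqDef\frac{R^2}2+\frac{R^2}{2km_2\theta_2}\sum_{i\in S_g}\Big(Z_i'-\frac{m_2}2\Big).
\]
It sets $\hat\Delta\eqDef\hat\mu_t-\hat\mu_c$ and $\hat s_g^2\eqDef\frac k{k-1}\max(0,\hat q_g-\hat\mu_g^2)$.\footnote{The formula for $\hat s_t^2$ in Appendix~C.2 of \citet{chen2023} has $n$ where the group size is meant. Our coverage proofs use only $\hat s_g^2\ge\max(0,\hat q_g-\hat\mu_g^2)$.} Writing $\hat s^2\eqDef\hat s_t^2+\hat s_c^2$, the variance estimate in \eqref{eq:ci} is
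\[
\hat\sigma^2_{\msf p}\eqDef\hat s^2/k\quad\text{for PATE},\qquad
\hat\sigma^2_{\msf s}\eqDef(\hat s_t+\hat s_c)^2/n\quad\text{for SATE}.
\]

\noindent\textbf{The noise.}
Call $U$ \emph{$\nu$-sub-Gaussian} if $\E e^{\lambda U}\le e^{\lambda^2\nu/2}$ for all real $\lambda$. Markov's inequality then gives $\Pr\{U>\sqrt{2\nu x}\}\le e^{-x}$ for $x>0$. By Hoeffding's lemma \citep{hoeffding1963}, a centered Bernoulli variable is $\frac14$-sub-Gaussian. Given the data, the four noise terms
\[
\zeta_g\eqDef\hat\mu_g-\frac1k\sum_{i\in S_g}X_i,\qquad
\zeta_g'\eqDef\hat q_g-\frac1k\sum_{i\in S_g}X_i^2
\]
are independent, and are scaled sums of $km_1$ or $km_2$ independent centered bits. So, conditionally on the data, $\zeta_g$ is $\tau_1^2$-sub-Gaussian and $\zeta'_g$ is $\tau_2^2$-sub-Gaussian, where
\[
\tau_1^2\eqDef\frac{R^2}{2nm_1\theta_1^2},\qquad \tau_2^2\eqDef\frac{R^4}{8nm_2\theta_2^2}.
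\]
As in \citet{chen2023}, the R\'enyi privacy budgets are $\varepsilon_j(\alpha)=C_j\alpha m_j\theta_j^2/n$ for constants $C_j$. Thus
\begin{equation}\label{eq:budget}
\tau_1=\frac Rn\sqrt{\frac{C_1\alpha}{2\varepsilon_1(\alpha)}},\qquad
\tau_2=\frac{R^2}n\sqrt{\frac{C_2\alpha}{8\varepsilon_2(\alpha)}}.
\end{equation}

\section{A Direct Proof of Coverage}\label{sec:main}

Fix $\delta\in(0,1)$, and let $L\eqDef\log(2.01/\delta)$ and $\ell\eqDef\log(1200/\delta)$.

\begin{theorem}\label{thm:pate}
With probability at least $1-\delta$, the PATE lies in the interval \eqref{eq:ci} with $\hat\sigma^2=\hat\sigma^2_{\msf p}$ and
\begin{equation}\label{eq:gamma}
\gamma=\frac{44R\ell}{3n}+2\tau_1\sqrt L+\sqrt{\frac{4L}n}\,
\min\bigg(\sqrt{2\tau_2\sqrt\ell},\ \frac{\tau_2\sqrt\ell}{\hat s}\bigg).
\end{equation}
In particular, if $\varepsilon_1(\alpha)$ and $\varepsilon_2(\alpha)$ are constants, then $\gamma=O(1/n)$ uniformly over the data.
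\end{theorem}

\subsection{One radius for the mean and the variance}

Define
\[
e_g\eqDef\hat\mu_g-\mu_g=\frac1k\sum_{i\in S_g}(X_i-\mu_g)+\zeta_g,\qquad
h_g\eqDef\frac1k\sum_{i\in S_g}\frac{\sigma_g^2-(X_i-\mu_g)^2}{2R}+\frac{\mu_g}R\,\zeta_g .
\]
Then $\hat\Delta-\Delta=e_t-e_c$. Substituting $\hat\mu_g^2=2\mu_g\hat\mu_g-\mu_g^2+e_g^2$ gives
\begin{equation}\label{eq:identity}
\hat s_g^2\ \ge\ \hat q_g-\hat\mu_g^2\ =\ \sigma_g^2-2Rh_g-e_g^2+\zeta_g' .
\end{equation}
Let $\omega^2\eqDef(\sigma_t^2+\sigma_c^2)/k+2\tau_1^2$ and $b\eqDef2R/(3k)$. The Bernstein radius $\rho(x)\eqDef bx+\sqrt{b^2x^2+2x\omega^2}$ satisfies
\begin{equation}\label{eq:rho}
\rho(x)^2=2x\big(\omega^2+b\rho(x)\big).
\end{equation}
It is deterministic, but unknown to the server. Note that $\rho(x)$ increases and $\rho(x)/x$ decreases in $x$.

\begin{lemma}\label{lem:tail}
For $x>0$, each of $\pm(e_t-e_c)$, $\pm(e_t+e_c)$ and $h_t+h_c$ exceeds $\rho(x)$ with probability at most $e^{-x}$.
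\end{lemma}

\begin{proof}
Each of them has the form $U=\sum_g\big(\frac1k\sum_{i\in S_g}f_g(X_i)+w_g\zeta_g\big)$, where $|w_g|\le1$, $|f_g|\le2R$, and $f_g$ has mean zero and variance at most $\sigma_g^2$ under $P_g$. For $h_g$ this holds because $0\le(X_i-\mu_g)^2\le4R^2$, and hence $\E(X_i-\mu_g)^4\le4R^2\sigma_g^2$.

The rest is Bernstein's classical computation. Since $j!\ge2\cdot3^{j-2}$ for $j\ge2$, we have for $0<\lambda<1/b$
\[
\E e^{\lambda f_g(X_i)/k}\le1+\frac{\lambda^2\sigma_g^2}{2k^2}\sum_{j\ge2}(b\lambda)^{j-2}
\le\exp\Big(\frac{\lambda^2\sigma_g^2}{2k^2(1-b\lambda)}\Big).
\]
Averaging first over the noise and then over the data gives $\log\E e^{\lambda U}\le\lambda^2\omega^2/(2(1-b\lambda))$. For $\rho=\rho(x)$ and $\lambda=\rho/(\omega^2+b\rho)$, this bound equals $\lambda\rho/2$. Hence $\Pr\{U>\rho\}\le e^{-\lambda\rho/2}=e^{-x}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pate}}

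Let $N\eqDef\max(0,-\zeta_t'-\zeta_c')$. By Lemma~\ref{lem:tail} and the sub-Gaussian tail bound, the inequalities
\begin{equation}\label{eq:event}
|e_t-e_c|\le\rho(L),\qquad|e_t+e_c|\le\rho(\ell),\qquad h_t+h_c\le\rho(\ell),\qquad N\le2\tau_2\sqrt\ell
\end{equation}
all hold, except with probability at most $2e^{-L}+4e^{-\ell}<\delta$. Assume that they hold. The first says $|\hat\Delta-\Delta|\le\rho(L)$, so it remains to bound $\rho(L)$.

\smallskip
\noindent\textbf{Bounding the variance by the radius.}
We have $e_t^2+e_c^2=\frac12(e_t-e_c)^2+\frac12(e_t+e_c)^2\le\rho(\ell)^2$. If $\rho(\ell)\le R$, summing \eqref{eq:identity} over $g$ therefore gives
\begin{equation}\label{eq:variance}
\sigma_t^2+\sigma_c^2\le\hat s^2+N+3R\rho(\ell).
\end{equation}
If $\rho(\ell)>R$, then \eqref{eq:variance} holds because its left side is at most $2R^2$.

\smallskip
\noindent\textbf{Solving for the radius.}
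Put $r(u)\eqDef\sqrt{2L\big((\hat s^2+u)/k+2\tau_1^2\big)}$. Insert \eqref{eq:variance} into \eqref{eq:rho}, and use $L\rho(\ell)\le\ell\rho(L)$ and $L\le\ell$:
\[
\rho(L)^2\le r(N)^2+\frac{6R}kL\rho(\ell)+\frac{4R}{3k}L\rho(L)\le r(N)^2+\frac{22R\ell}{3k}\rho(L).
\]
For nonnegative numbers, $y^2\le r^2+py$ implies $y\le r+p$. Thus
\begin{equation}\label{eq:solved}
\rho(L)\le r(N)+\frac{22R\ell}{3k}.
\end{equation}
Finally, $\sqrt{\hat s^2+u}\le\hat s+\min(\sqrt u,u/(2\hat s))$, so
\begin{equation}\label{eq:split}
r(u)\le\sqrt{2\hat\sigma_{\msf p}^2L}+2\tau_1\sqrt L+\sqrt{\frac{4L}n}\min\Big(\sqrt u,\frac u{2\hat s}\Big).
\end{equation}
Taking $u=2\tau_2\sqrt\ell\ge N$ yields \eqref{eq:gamma}. The bound $\gamma=O(1/n)$ follows from \eqref{eq:budget} and the first entry of the minimum. \qed

\section{Further Guarantees}

The proof of the main theorem is now complete. We first note what it says about the privacy budgets. By \eqref{eq:budget} and the second entry of the minimum in \eqref{eq:gamma}, the CI has width
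\[
O_\delta\bigg(\frac{\hat s}{\sqrt n}+\frac Rn\Big(1+\sqrt{\frac\alpha{\varepsilon_1(\alpha)}}\Big)
+\frac{R^2\sqrt{\alpha/\varepsilon_2(\alpha)}}{n^{3/2}\,\hat s}\bigg).
\]
This recovers the upper bound in Proposition~4.4 of \citet{chen2023}, and with it their advice to spend most of the budget on the mean.

\subsection{Explicit constants}\label{sec:constants}

Let $A\eqDef\tau_1\sqrt\ell$ and $B\eqDef\tau_2\sqrt{2\ell}$. For $a>0$, define
\[
\gamma_a\eqDef\frac{56R\ell}{3(n-1)}+aA+\sqrt{\frac{4L}n}\min\Big(\sqrt B+\sqrt A,\ \frac{B+A}{\hat s}\Big).
\]
The detailed statement in Appendix~C.2 of \citet{chen2023} has $\gamma=\gamma_1$.\footnote{In the last term they have the slightly larger $\log(2.01/(0.995\delta))$ in place of $L$. Proposition~\ref{prop:constants} and its proof hold for either choice.}

\begin{proposition}\label{prop:constants}
The interval \eqref{eq:ci} with $\hat\sigma^2=\hat\sigma^2_{\msf p}$ and $\gamma=\gamma_a$ covers the PATE with probability at least $1-\delta$, for all distributions and parameters, if and only if $a\ge2$.
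\end{proposition}

The proof is in Appendix~\ref{app:constants}, and we add two comments. First, the failure at $a=1$ comes from a lost factor of two in an application of Hoeffding's inequality, and it does not affect the $O(1/n)$ claim. Second, \eqref{eq:gamma} is already at most $\gamma_2$, term by term, whenever $\hat s^2\ge B/2$. The extra work for sufficiency serves only to remove a factor of at most $2^{1/4}$ from the last term when $\hat s^2<B/2$.

\subsection{The sample average treatment effect}\label{sec:sate}

\begin{theorem}\label{thm:sate}
Let $\ell'\eqDef\log(2400/\delta)$ and $B'\eqDef\tau_2\sqrt{2\ell'}$. With probability at least $1-\delta$, the SATE lies in the interval \eqref{eq:ci} with $\hat\sigma^2=\hat\sigma_{\msf s}^2$ and
\[
\gamma=\frac{19R\ell'}n+4\tau_1\sqrt L+\sqrt{\frac{2L}n}\sum_g\min\Big(\sqrt{B'},\frac{B'}{2\hat s_g}\Big).
\]
Again $\gamma=O(1/n)$ for constant privacy budgets.
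\end{theorem}

The estimate $\hat\sigma^2_{\msf s}$ includes the finite-population correction, which halves the variance of a half-sample mean. The without-replacement inequality quoted for this case by \citet{chen2023} does not include that correction. In Appendix~\ref{app:sate} we obtain it from a coupling, and then apply the argument of Section~\ref{sec:main} to each group.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Proposition~\ref{prop:constants}}\label{app:constants}

\noindent\textbf{Necessity.}
Let all outcomes be $0$, and fix $n,R,m_2,\theta_2$. Then $\Delta=0$, and $\hat\Delta/(\sqrt2\tau_1)$ is a standardized $\msf{Binom}(nm_1,\frac12)$ variable for every $\theta_1$. Also $\hat s_g^2\le2|\hat q_g|$ is bounded by a constant that does not depend on $\theta_1$. As $\theta_1\to0$ we have $\tau_1\to\infty$, and the half-width of the interval is $a\tau_1\sqrt\ell+O(\sqrt{\tau_1})$.

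Let $\theta_1\to0$ and then $m_1\to\infty$. By the de~Moivre--Laplace theorem, the probability of missing $\Delta$ approaches $2\Phi(-a\sqrt{\ell/2})$, where $\Phi$ is the standard normal distribution function. This is $\delta^{a^2/4+o(1)}$ as $\delta\to0$, so for $a<2$ it exceeds $\delta$ when $\delta$ is small. For $a=1$ and $\delta=0.01$, it is about $0.0156$.

\smallskip
\noindent\textbf{Sufficiency.}
Write $D\eqDef|\hat\Delta-\Delta|$, $r\eqDef r(B)$ and $\beta\eqDef R\ell/k$. By \eqref{eq:split}, it is enough to show that $D\le r+28\beta/3$ with probability at least $1-\delta$. If $k\omega^2\le B$, then \eqref{eq:rho} gives $\rho(L)\le r+4\beta/3$, and Lemma~\ref{lem:tail} finishes the proof. So assume $k\omega^2>B$, and put $z\eqDef LB/(k\omega^2)<L$.

Define $T\ge0$ by $D=\rho(T)$. Lemma~\ref{lem:tail} gives $\Pr\{T>x\}\le2e^{-x}$, which also holds trivially for $x\le0$. The data and the $Z_i$ determine $T$, and given these, $\zeta_t'+\zeta_c'$ is still $2\tau_2^2$-sub-Gaussian. So given $T$, the ratio $N/B$ is stochastically dominated by $\sqrt{2Y/\ell}\le\frac23+\frac{3Y}{4\ell}$, where $Y$ is an independent standard exponential variable. Therefore
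\[
\Pr\Big\{T>L+z\Big(1-\frac NB\Big)\Big\}
\le\Pr\Big\{T>L+\frac z3-\frac{3zY}{4\ell}\Big\}
\le\frac{2e^{-L-z/3}}{1-3z/(4\ell)}\le2e^{-L}.
\]
The last step uses $(1-w)^{-1}\le e^{2w}$ on $[0,\frac34]$ and $\ell>7$. Hence, except with probability at most $2e^{-L}+5e^{-\ell}+e^{-2\ell}<\delta$,
\[
T\le L+z(1-N/B),\qquad|e_t\pm e_c|\le\rho(\ell),\qquad h_t+h_c\le\rho(\ell),\qquad N\le2B.
\]
The two middle conditions are all that was used to derive \eqref{eq:variance} and \eqref{eq:solved}. From \eqref{eq:solved} and $N\le2B$ we get $\rho(L)\le\sqrt2\,r+22\beta/3$. Then \eqref{eq:variance} gives
\[
2T\omega^2\le2L\omega^2+\frac{2L(B-N)}k\le r^2+\frac{6R}kL\rho(\ell)\le r^2+6\beta\rho(L)\le\Big(r+\frac{20\beta}3\Big)^2 .
\]
Moreover $T\le2L$, so $2Tb\le8\beta/3$. Since $D^2=2T\omega^2+2TbD$, we conclude that $D\le r+28\beta/3$. \qed

\subsection{Proof of Theorem~\ref{thm:sate}}\label{app:sate}

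We use the coupling of \citet{tolstikhin2015}, and evaluate its conditional expectation by symmetry instead of by counting. Let $\kappa\eqDef1-n^{-1/2}$.

\begin{lemma}\label{lem:signs}
Let $\xi$ be uniform on the vectors in $\{\pm1\}^n$ with sum zero. For every $w\in\mathbb R^n$, the sum $\sum_iw_i\xi_i$ is $(\|w\|_2^2/\kappa^2)$-sub-Gaussian.
\end{lemma}

\begin{proof}
Draw independent uniform signs $\eta_1,\dots,\eta_n$. Obtain $\xi$ by flipping $\frac12|\sum_i\eta_i|$ of the majority signs, chosen uniformly. The law of $(\eta,\xi)$ is invariant under permuting the coordinates and under negating both vectors. So $\xi$ has the required law, and $\E[\eta_i\xi_i\mid\xi]$ is a constant $\kappa_0$ that depends on neither $i$ nor $\xi$. Since $\sum_i\eta_i\xi_i=n-|\sum_i\eta_i|$ and $\E|\sum_i\eta_i|\le\sqrt n$, we have $\kappa_0\ge\kappa$. Now $\xi=\E[\eta\mid\xi]/\kappa_0$, and Jensen's inequality gives
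\[
\E e^{\lambda\sum_iw_i\xi_i}\le\E e^{\lambda\sum_iw_i\eta_i/\kappa_0}\le e^{\lambda^2\|w\|_2^2/(2\kappa^2)}.\qedhere
\]
\end{proof}

If $n<12$, the theorem is immediate: the sampling error is at most $4R\le19R\ell'/n$, and $|\zeta_t-\zeta_c|\le2\tau_1\sqrt L$ with probability at least $1-2e^{-L}$. So assume $n\ge12$. Then $\kappa^2\ge\frac12$ and $1/\kappa\le1+\sqrt{2/n}$.

\smallskip
\noindent\textbf{Tail bounds.}
Define $e_g$ and $h_g$ as in Section~\ref{sec:main}, so that \eqref{eq:identity} still holds. Let $\xi_i=1$ on $S_t$ and $\xi_i=-1$ on $S_c$. If $f$ has mean zero under $P_g$, then
\[
\frac1k\sum_{i\in S_g}f(X_i)=\pm\frac1n\sum_{i=1}^n\xi_if(y_i(g)),
\]
with the plus sign for $g=t$. Apply Lemma~\ref{lem:signs} to the functions $f_g$ from the proof of Lemma~\ref{lem:tail}, and add the conditionally sub-Gaussian noise. This shows that $e_g$ and $h_g$ are $(\sigma_g^2/k+\tau_1^2)$-sub-Gaussian. With the triangle inequality in $\mathbb R^n$, it also shows that $e_t-e_c$ is $\big((\sigma_t+\sigma_c)^2/(\kappa^2n)+2\tau_1^2\big)$-sub-Gaussian.

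Put $\rho_g(x)\eqDef\sqrt{2x(\sigma_g^2/k+\tau_1^2)}$, and recall that $\sigma_g\le R$. Except with probability at most $2e^{-L}+8e^{-\ell'}<\delta$, we have
\begin{equation}\label{eq:sate}
|\hat\Delta-\Delta|\le\sqrt{\frac{2L}n}(\sigma_t+\sigma_c)+\frac{4R\sqrt L}n+2\tau_1\sqrt L,
\end{equation}
together with $|e_g|\le\rho_g(\ell')$, $h_g\le\rho_g(\ell')$ and $-\zeta_g'\le B'$ for both groups.

\smallskip
\noindent\textbf{Solving for the radii.}
As in \eqref{eq:variance}, these bounds and \eqref{eq:identity} give $\sigma_g^2\le\hat s_g^2+B'+3R\rho_g(\ell')$. Since $L\rho_g(\ell')\le\ell'\rho_g(L)$,
\[
\rho_g(L)^2\le2L\Big(\frac{\hat s_g^2+B'}k+\tau_1^2\Big)+\frac{6R\ell'}k\rho_g(L).
\]
Solving as in \eqref{eq:solved}, we obtain
\[
\sqrt{\frac{2L}n}\,\sigma_g\le\frac{\rho_g(L)}{\sqrt2}
\le\sqrt{\frac{2L}n}\Big(\hat s_g+\min\Big(\sqrt{B'},\frac{B'}{2\hat s_g}\Big)\Big)+\tau_1\sqrt L+\frac{6\sqrt2R\ell'}n .
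\]
Insert this into \eqref{eq:sate} for both groups. The theorem follows from $4\sqrt L\le2\ell'$ and $12\sqrt2+2<19$. \qed

\end{document}
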